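\documentclass[11pt]{article}
\usepackage[a4paper,margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}

\title{Fractional Tensorization of R\'enyi Divergences:\\
A Sharp Threshold for Pairs and Bounds for Several Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Taking $n$ independent observations multiplies every R\'enyi divergence by
$n$. We determine which real numbers can take the place of $n$. Fix any $m$
distinct R\'enyi divergences, in either direction, between two probability mass
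functions with a common support. Relative entropies and max-divergences are
allowed. We prove that the joint range of their finite values is closed under
multiplication by $t>0$ if and only if $t$ is an integer or
$t\geq\lfloor(m-1)/2\rfloor$. The threshold does not depend on the orders.
This extends the FitzGerald--Horn critical exponent from Hankel matrices to
moments of arbitrary real orders. As a consequence, the sharp upper and lower
bounds on the relative entropy between product measures are monotone in the
block length when at most three other divergences of finite order are
prescribed. For every choice of four, the monotonicity of one of these bounds
fails for some prescribed values. For $K$ distributions with a common support
and any $m$ multivariate R\'enyi divergences or pairwise relative entropies, we
show that every $t\geq(m+K-1)^2/2$ is admissible; this bound is not claimed to
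be sharp. Finally, for the Bhattacharyya coefficients of $K$ distributions, the
exact threshold is $K-2$. Equivalently, this is the critical exponent for
entrywise powers of completely positive matrices of order $K$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Is there a statistical experiment that is worth exactly two and a half
observations of a given one?

The answer depends on how many divergences are used to measure its worth.
Let $P$ and $Q$ be probability mass functions with a common support on a finite
or countably infinite alphabet, and let
\begin{equation}
\label{eq:transform}
 f(a):=\sum_x P(x)^a\,Q(x)^{1-a},\qquad a\in\R.
\end{equation}
Sums are taken over the support, logarithms are natural, and
$\N=\{1,2,\ldots\}$. The R\'enyi divergence of order $\alpha>0$ is
$D_\alpha(P\|Q)=\frac{1}{\alpha-1}\log f(\alpha)$. It is extended by
$D_1(P\|Q)=D(P\|Q)$ and
$D_\infty(P\|Q)=\sup_x\log\frac{P(x)}{Q(x)}$; see~\cite{ErvenH14}.
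For $0<\alpha<1$, the divergence $D_\alpha(P\|Q)$ is a constant multiple of
$D_{1-\alpha}(Q\|P)$. The divergences in both directions are therefore listed
without repetition by
\[
 d_\alpha(P,Q):=
 \begin{cases}
  D_\alpha(P\|Q), & \tfrac12\leq\alpha\leq\infty,\\[2pt]
  D_{1-\alpha}(Q\|P), & -\infty\leq\alpha<\tfrac12.
 \end{cases}
\]
In particular,
\[
 d_1=D(P\|Q),\quad d_0=D(Q\|P),\quad
 d_2=\log\bigl(1+\chi^2(P\|Q)\bigr),\quad
 d_{-1}=\log\bigl(1+\chi^2(Q\|P)\bigr).
\]
For a set $S\subset[-\infty,\infty]$ of $m$ orders, write
$d_S:=(d_\alpha)_{\alpha\in S}$. The \emph{joint range} $\cR_S\subset\R^m$ is
the set of finite vectors $d_S(P,Q)$, as the pair and its alphabet vary. Every
universal inequality among these $m$ divergences is a statement about $\cR_S$.

The product measures $P^n$ and $Q^n$ satisfy $d_S(P^n,Q^n)=n\,d_S(P,Q)$, so
$n\cR_S\subseteq\cR_S$ for $n\in\N$. We ask for which real $t>0$
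\begin{equation}
\label{eq:question}
 t\,\cR_S\subseteq\cR_S .
\end{equation}
When \eqref{eq:question} holds, every inequality among the $m$ divergences
remains valid after all of them are multiplied by $t$.

This question arises even if only whole observations are of interest.
Sason~\cite{Sason2026} determined the largest relative entropy $F(A,B)$ under
the constraints $\chi^2(P\|Q)=A$ and $\chi^2(Q\|P)=B$, and showed that a
Bernoulli pair attains it. By a calculation with the explicit extremizers, he
also proved that the relative entropy between two binomial distributions
satisfying these constraints decreases strictly with the number of trials. It is
natural to ask whether sharp divergence bounds for memoryless sources always
tighten as the block length grows. The joint range at block length $n$ is
$n\cR_S$, so this is the case $t=\frac{n+1}{n}$ of \eqref{eq:question}.

\paragraph{Related results.}
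Harremo\"es and Vajda~\cite{HarremoesVajda2011} described the joint range of
two $f$-divergences. Guntuboyina, Saha, and Schiebinger~\cite{GSS2014} reduced
sharp comparisons among finitely many $f$-divergences to problems on small
alphabets. For R\'enyi divergences, the coordinates of $\cR_S$ are determined by
generalized moments of the likelihood ratio. The extremizers at a fixed block
length are therefore governed by the classical theory of Chebyshev
systems~\cite{KarlinStudden1966,KreinNudelman1977}. In moment coordinates,
however, \eqref{eq:question} concerns a nonlinear operation: each moment is
raised to the power $t$.

The closest earlier result is due to FitzGerald and
Horn~\cite{FitzGeraldHorn1977}. For $k\geq2$, the entrywise power $t>0$
preserves positive semidefiniteness of all $k\times k$ matrices with
nonnegative entries if and only if $t\in\N$ or $t\geq k-2$. Fallat, Johnson,
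and Sokal~\cite{FJS2017} treated totally nonnegative Hankel matrices, and
Jain~\cite{Jain2017} studied the examples of rank two. General entrywise
functions are considered by Belton, Guillot, Khare, and
Putinar~\cite{BGKP2022} for infinite moment sequences, and by Bouthat and
Guillot~\cite{BouthatGuillot2026} for matrices of a fixed order.
If $S\subset\R\setminus\{0,1\}$ and $S\cup\{0,1\}$ is an arithmetic progression,
then the moments fill Hankel matrices. In that case, the FitzGerald--Horn
theorem answers \eqref{eq:question}, apart from the attainment of boundary
points. This Hankel description is unavailable for unequally spaced orders, and
also when a relative entropy is included.

If all orders are prescribed at once, the question becomes whether $f^t$ is a
Laplace transform. The admissible values of $t$ then form the index set of an
exponential dispersion model~\cite{Jorgensen1987}, which is $\N$ for a pair of
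distinct Bernoulli distributions. The full family of R\'enyi divergences and its
multivariate extension also govern the comparison of experiments in large
samples~\cite{MPST2021,FFHT2024}. Here we prescribe finitely many orders and
require exact equality at a given $t$. The new pair may depend on $S$, and it is
not required to be the output of a channel applied to the old one.

\paragraph{Main results.}
Theorem~\ref{thm:pairs} answers \eqref{eq:question} for every set $S$ of $m$
orders:
\[
 t\,\cR_S\subseteq\cR_S
 \quad\Longleftrightarrow\quad
 t\in\N\ \text{ or }\ t\geq\Bigl\lfloor\frac{m-1}{2}\Bigr\rfloor .
\]
For finite orders, $P\neq Q$, and $t$ strictly above the threshold, it also
gives the exact number of letters needed to realize $t\,d_S(P,Q)$. It follows
that the joint ranges at successive block lengths are nested if and only if
$m\leq4$. The binomial monotonicity in~\cite{Sason2026} is recovered from the
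case $S=\{-1,1,2\}$. The main step of the proof transfers positivity from
derivatives at single points to values at arbitrary points.

For more than two distributions, the moment problem is multivariate, and the
theory of Chebyshev systems no longer applies directly.
Theorem~\ref{thm:several} shows that a finite threshold exists nevertheless. It
is at most $(m+K-1)^2/2$ for $K$ distributions and $m$ divergences, uniformly in
the orders and the alphabet. The same argument gives multinomial models with a
noninteger number of trials under finitely many hypotheses, and an analogous
statement for the cumulants of a random vector up to a fixed order. We do not
know the optimal threshold in this generality. Theorem~\ref{thm:bhatt}
determines it for the matrix of Bhattacharyya coefficients, where it equals
$K-2$.

Section~\ref{sec:pairs} treats pairs of distributions and the consequences for
product measures. Section~\ref{sec:several} treats any number of distributions,
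and Section~\ref{sec:bhatt} is devoted to the Bhattacharyya coefficients.

\section{A sharp threshold for the fractional tensorization of R\'enyi divergences}
\label{sec:pairs}

Section~\ref{subsec:statement} states the threshold and derives its
consequences. Section~\ref{subsec:lemmata} develops the required facts about
exponential sums, and Section~\ref{subsec:proof} completes the proof.

\subsection{The threshold and its consequences for product measures}
\label{subsec:statement}

\begin{theorem}
\label{thm:pairs}
Let $S\subset[-\infty,\infty]$ have $m\geq1$ elements, let
$\tau:=\lfloor(m-1)/2\rfloor$, and let $t>0$. Then
$t\,\cR_S\subseteq\cR_S$ if and only if $t\in\N$ or $t\geq\tau$. In addition:
\begin{enumerate}
\item If $t\notin\N$ and $t<\tau$, then there is a pair of Bernoulli
distributions for which $t\,d_S(P,Q)$ lies outside the closure of $\cR_S$.
\item Suppose that $S\subset\R$, $t>\tau$, $P\neq Q$, and $d_S(P,Q)$ is finite.
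Then $t\,d_S(P,Q)$ is an interior point of $\cR_S$, and the smallest alphabet
on which it is realized has exactly $\tau+2$ letters.
\end{enumerate}
\end{theorem}

We first apply the theorem to sharp bounds on the relative entropy. For a
finite nonempty set $S\subset\R\setminus\{1\}$ and a vector $\xi\in\R^{|S|}$,
let
\[
 V_n(\xi):=\bigl\{D(P^n\|Q^n):\ d_S(P^n,Q^n)=\xi,\ D(P\|Q)<\infty\bigr\}.
\]
This set is an interval, possibly empty. Indeed, place two admissible pairs on
disjoint alphabets and mix them with the same weights under both hypotheses.
This averages their functions \eqref{eq:transform} and their relative entropies,
so it preserves the constraints. The endpoints of $V_n(\xi)$ are the sharp lower
and upper bounds on the relative entropy at block length $n$.

\begin{corollary}[Monotonicity in the block length]
\label{cor:blocks}
Let $k,n\in\N$.
\begin{enumerate}
\item If $S\subset[-\infty,\infty]$ has $m$ elements, then
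$n\cR_S\subseteq k\cR_S$ if and only if $k$ divides $n$ or
$n\geq k\lfloor(m-1)/2\rfloor$. In particular,
$(n+1)\cR_S\subseteq n\cR_S$ holds for every $n$ if $m\leq4$, and it fails for
every $n\geq2$ if $m\geq5$.
\item If $S\subset\R\setminus\{1\}$ has at most three elements and $\xi\neq0$,
then $V_{n+1}(\xi)$ is contained in the interior of $V_n(\xi)$.
\item If $S\subset\R\setminus\{1\}$ has four elements and $n\geq2$, then there
is a vector $\xi$ for which $V_n(\xi)$ and $V_{n+1}(\xi)$ are nonempty and
\[
 \sup V_{n+1}(\xi)>\sup V_n(\xi)\qquad\text{or}\qquad
 \inf V_{n+1}(\xi)<\inf V_n(\xi).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Item~1 is Theorem~\ref{thm:pairs} with $t=n/k$. For the other items, set
$t=\frac{n+1}{n}$ and $S':=S\cup\{1\}$.

If $|S|\leq3$, then the threshold for $S'$ is at most $1$. By Item~2 of the
theorem, every nonzero point of $(n+1)\cR_{S'}$ is interior to $n\cR_{S'}$.

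If $|S|=4$ and $n\geq2$, then $1<t<2$ and the threshold for $S'$ is $2$. Item~1
of the theorem gives a Bernoulli pair for which $(n+1)\,d_{S'}(P,Q)$ lies outside
the closure of $n\cR_{S'}$. Set $\xi:=(n+1)\,d_S(P,Q)$. Then $(n+1)D(P\|Q)$
belongs to $V_{n+1}(\xi)$ but not to the closure of the interval $V_n(\xi)$.
That interval is nonempty: the threshold for $S$ is $1$, so $\xi/n$ is realized
on three letters.
\end{proof}

\begin{example}
\label{ex:sason}
Let $F(A,B)$ be the maximum determined in~\cite{Sason2026}. Applying Item~2 of
Theorem~\ref{thm:pairs} with $S=\{-1,1,2\}$ to a maximizing pair gives
\[
 F\bigl((1+A)^t-1,\ (1+B)^t-1\bigr)>t\,F(A,B),\qquad A,B>0,\quad t>1.
\]
Hence $nF\bigl((1+A)^{1/n}-1,(1+B)^{1/n}-1\bigr)$ is strictly decreasing in $n$,
which is the binomial monotonicity of~\cite{Sason2026}.

Now let $S=\{-1,0,\frac12,1,2\}$. This records both chi-squared divergences,
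both relative entropies, and the Hellinger distance. The threshold is $2$. For
these five quantities, an experiment worth $2.5$ observations always exists, and
four letters suffice. An experiment worth $1.5$ observations need not exist on
any alphabet.
\end{example}

The statement on the alphabet size limits how often two R\'enyi curves can meet.

\begin{corollary}
\label{cor:crossings}
Let $P\neq Q$ have full support on a finite alphabet of any size, and let
$P',Q'$ have full support on $k\geq2$ letters. For every $t>k-1$, the equation
$d_\alpha(P',Q')=t\,d_\alpha(P,Q)$ has at most $2k-2$ solutions $\alpha\in\R$.
\end{corollary}

\begin{proof}
A set $S$ of $2k-1$ solutions would have $\tau=k-1$. By Item~2 of
Theorem~\ref{thm:pairs}, realizing $t\,d_S(P,Q)$ would require $k+1$ letters.
\end{proof}

\subsection{Real powers of positive exponential sums}
\label{subsec:lemmata}

Write $e_y(a):=e^{ay}$ and $\partial:=\mathrm d/\mathrm da$. A \emph{positive
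exponential sum} is a finite nonempty sum $g=\sum_z w_z e_{y_z}$ with $w_z>0$.
The real numbers $y_z$ are its \emph{exponents}.

Let $\cA$ be a multiset of $N\geq1$ real numbers, counted with multiplicity. For
a smooth function $G$, let $[G]_\cA\in\R^N$ list the values $G^{(j)}(a)$, where
$a\in\cA$ and $j\geq0$ is less than the multiplicity of $a$. For a closed
interval $J\subseteq\R$ with nonempty interior, let $\cK(J)$ be the convex cone
generated by the vectors $[e_y]_\cA$ with $y\in J$. Given a linear functional
$\ell$ on $\R^N$, we abbreviate $\ell([G]_\cA)$ to $\ell(G)$ and set
\begin{equation}
\label{eq:symbol}
 c_\ell(y):=\ell(e_y)=\sum_{a}p_a(y)\,e^{ay}.
\end{equation}
The sum runs over the distinct elements of $\cA$, and $p_a$ is a polynomial
whose degree is less than the multiplicity of $a$.

We use two standard facts. Zeros are always counted with multiplicity.
\begin{itemize}
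\item[(F1)] If a real polynomial $p$ of degree $k$ has only real roots, and a
smooth function $G$ has at least $k+1$ real zeros, then $p(\partial)G$ has a
real zero. This follows from Rolle's theorem, since
$(\partial-y)G=e_y\,(e_{-y}G)'$. By the same argument, a nonzero function of
the form \eqref{eq:symbol} has at most $N-1$ real zeros.
\item[(F2)] If $\ell(v)>0$ for every $\ell\neq0$ with $c_\ell\geq0$ on $J$, then
$v$ is an interior point of $\cK(J)$. This follows from the supporting
hyperplane theorem.
\end{itemize}

The first of three lemmata passes from a condition on the derivatives at each
single point to a conclusion at arbitrary points. The last step of its proof is
a form of P\'olya's mean value theorem~\cite{Polya1922}.

\begin{lemma}
\label{lem:transfer}
Let $G\in C^\infty(\R)$. Suppose that $p(\partial)G>0$ on $\R$ for every nonzero
real polynomial $p$ of degree at most $N-1$ that is nonnegative on $J$ and has
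all its complex roots in $J$. Then $[G]_\cA$ is an interior point of $\cK(J)$
for every multiset $\cA$ of size $N$.
\end{lemma}

\begin{proof}
The convex cone $\mathcal C:=\{\ell: c_\ell\geq0\text{ on }J\}$ is closed and
contains no line, so it is generated by its extreme rays. By (F2), it suffices
to prove that $\ell(G)>0$ whenever $\ell$ generates an extreme ray.

Fix such an $\ell$. Let $\cA'\subseteq\cA$ contain each $a$ with multiplicity
$\deg p_a+1$, omitting $a$ if $p_a=0$ in \eqref{eq:symbol}. Let $N'$ be the size
of $\cA'$, and regard $\ell$ as a functional on $\R^{N'}$. Let $y_1,\ldots,y_k$
be the zeros of $c_\ell$ in $J$. By (F1), $k\leq N'-1$.

We claim that $k=N'-1$. Otherwise, there is a functional $\tilde\ell$ on
$\R^{N'}$, not proportional to $\ell$, such that $c_{\tilde\ell}$ vanishes at
$y_1,\ldots,y_k$ with at least the same multiplicities. The ratio
$c_{\tilde\ell}/c_\ell$ extends continuously to $J$. It is also bounded as
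$y\to\pm\infty$, because in each direction the dominant function $y^je^{ay}$
allowed by $\cA'$ has a nonzero coefficient in $c_\ell$. Thus
$\ell\pm\varepsilon\tilde\ell\in\mathcal C$ for small $\varepsilon>0$, contrary
to extremality.

Let $p(y):=\pm\prod_{i=1}^{N'-1}(y-y_i)$. The ratio $c_\ell/p$ has no zero in
$J$, so we may choose the sign to make it positive there. Then $p\geq0$ on $J$,
and hence $p(\partial)G>0$.

Let $W$ be the kernel of $p(\partial)$. It has dimension $N'-1$ and is spanned
by the functions $a\mapsto a^je^{ay_i}$, with $j$ less than the multiplicity of
$y_i$. The value of $\ell$ on such a function is $c_\ell^{(j)}(y_i)=0$. By (F1),
a nonzero element of $W$ has at most $N'-2$ real zeros, so
$g\mapsto[g]_{\cA'}$ is injective on $W$. Its image is therefore the whole
hyperplane $\ker\ell\subset\R^{N'}$.

Now suppose that a smooth function $H$ satisfies $\ell(H)=0$. Then
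$[H]_{\cA'}=[g]_{\cA'}$ for some $g\in W$, so $H-g$ has at least $N'$ zeros. By
(F1), $p(\partial)H=p(\partial)(H-g)$ has a zero. Consequently, $\ell$ never
vanishes on the convex set $\{H:p(\partial)H>0\text{ on }\R\}$, and so has a
constant sign there. This set contains $G$. It also contains $e_y$ for any
$y\in J$ with $p(y)>0$, and $\ell(e_y)=c_\ell(y)>0$. Hence $\ell(G)>0$.
\end{proof}

The next lemma is a strict, infinitesimal version of the FitzGerald--Horn
theorem~\cite{FitzGeraldHorn1977}. We prove it directly because the strict
inequality is needed.

\begin{lemma}
\label{lem:local}
Let $f$ and $g$ be positive exponential sums, where $f$ has at least two
distinct exponents. Let $q$ be a nonzero real polynomial of degree $k$, and let
$s>k-1$ be real. Then $q(\partial)^2(gf^s)>0$ on $\R$.
\end{lemma}

\begin{proof}
Since $q(\partial)^2(e_yH)=e_y\,q(\partial+y)^2H$, we may assume that $g=1$.
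A translate of $f$ is a positive exponential sum with the same exponents, so it
suffices to prove the inequality at the origin.

Write $f=\sum_{x=1}^r w_xe_{y_x}$ with distinct exponents. Let
$\pi_0,\ldots,\pi_{r-1}$ be the orthonormal polynomials of the measure
$\sum_xw_x\delta_{y_x}$, with $\pi_0>0$, and set
\[
 \varphi_l(a):=\sum_{x=1}^r w_x\,\pi_l(y_x)\,e^{ay_x},\qquad
 h_l:=\frac{\varphi_l}{\varphi_0}.
\]
Then $\varphi_0>0$. By orthogonality, $h_l$ has a zero of order exactly $l$ at
the origin. Parseval's identity gives $f(a+b)=\sum_l\varphi_l(a)\varphi_l(b)$.
Thus, near $(a,b)=(0,0)$,
\[
 f(a+b)^s=\varphi_0(a)^s\,\varphi_0(b)^s
 \sum_{j=0}^\infty\binom sj
 \Biggl(\,\sum_{l=1}^{r-1}h_l(a)\,h_l(b)\Biggr)^{j}.
\]
Apply $q(\partial_a)\,q(\partial_b)$ at the origin. The terms with $j>k$ are
divisible by $a^{k+1}$ and contribute nothing. Hence
\[
 \bigl(q(\partial)^2f^s\bigr)(0)
 =\sum_{j=0}^k\binom sj\sum_{1\leq l_1,\ldots,l_j\leq r-1}
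 \Bigl[q(\partial)\bigl(\varphi_0^s\,h_{l_1}\cdots h_{l_j}\bigr)(0)\Bigr]^2 .
\]
All the binomial coefficients here are positive because $s>k-1$. The function
$\varphi_0^sh_1^k$ has a zero of order exactly $k=\deg q$, so its term is
nonzero.
\end{proof}

\begin{lemma}
\label{lem:powers}
Let $f$ be a positive exponential sum with smallest exponent $A$ and largest
exponent $B>A$, and let $t>0$. Let $J$ be one of the intervals $\R$,
$[tA,\infty)$, $(-\infty,tB]$, and $[tA,tB]$, and let $\sigma\in\{0,1,2\}$ be
its number of finite endpoints. If
\[
 t>\Bigl\lfloor\frac{N+\sigma-3}{2}\Bigr\rfloor,
\]
then $[f^t]_\cA$ is an interior point of $\cK(J)$ for every multiset $\cA$ of
size $N$.
\end{lemma}

\begin{proof}
A polynomial $p$ as in Lemma~\ref{lem:transfer} has even multiplicity at each
root in the interior of $J$. It can therefore be written as
\[
 p(y)=(y-tA)^i\,(tB-y)^j\,q(y)^2,\qquad i,j\in\{0,1\},\quad
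 \kappa:=i+j\leq\sigma .
\]
Let $k:=\deg q$. Since $\kappa+2k\leq N-1$, the integer $\kappa+k-1$ is at most
$(N+\sigma-3)/2$. Hence
\begin{equation}
\label{eq:budget}
 t-\kappa>k-1 .
\end{equation}
The functions $f_A:=(\partial-A)f$ and $f_B:=(B-\partial)f$ are positive
exponential sums, and $f_{AB}:=(\partial-A)f_B$ is either such a sum or zero.
Differentiation gives
\begin{align*}
 (\partial-tA)f^t&=t\,f_A\,f^{t-1},\\
 (tB-\partial)f^t&=t\,f_B\,f^{t-1},\\
 (\partial-tA)(tB-\partial)f^t&=t(t-1)\,f_Af_B\,f^{t-2}+t\,f_{AB}\,f^{t-1}.
\end{align*}
If $\kappa=2$, then $t>1$ by \eqref{eq:budget}. Thus, in all cases,
$(\partial-tA)^i(tB-\partial)^jf^t$ is a nonempty sum of terms $gf^s$, where $g$
is a positive exponential sum and $s\geq t-\kappa>k-1$. Lemma~\ref{lem:local}
gives $p(\partial)f^t>0$, and Lemma~\ref{lem:transfer} applies.
\end{proof}

\subsection{Proof of the threshold theorem}
\label{subsec:proof}

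\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Let $\sigma$ be the number of infinite orders in $S$. Let $\cA$ be the multiset
formed by $0$, $1$, and the finite orders in $S$. Thus $0$ or $1$ is a double
point if it belongs to $S$. The size of $\cA$ is $N=m-\sigma+2$, and
\begin{equation}
\label{eq:tau}
 \Bigl\lfloor\frac{N+\sigma-3}{2}\Bigr\rfloor=\tau .
\end{equation}

\medskip\noindent
\emph{Reduction to exponential sums.}
For a pair on a finite alphabet, \eqref{eq:transform} is the positive
exponential sum $f=\sum_xQ(x)\,e_{y_x}$, where $y_x=\log\frac{P(x)}{Q(x)}$.
Conversely, a positive exponential sum $g=\sum_zw_ze_{y_z}$ with $g(0)=g(1)=1$
arises from the pair $P'(z)=w_ze^{y_z}$, $Q'(z)=w_z$. We have
\begin{equation}
\label{eq:dictionary}
\begin{gathered}
 d_\alpha=\frac{\log f(\alpha)}{\max\{\alpha,1-\alpha\}-1}
 \quad(\alpha\in\R\setminus\{0,1\}),\\
 d_1=f'(1),\qquad d_0=-f'(0),\qquad
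 d_\infty=\sup_xy_x,\qquad d_{-\infty}=-\inf_xy_x .
\end{gathered}
\end{equation}

Given any pair $P\neq Q$ with finite $d_S(P,Q)$, define a closed interval $J_0$
as follows. Its left endpoint is $\inf_xy_x$ if $-\infty\in S$, and is $-\infty$
otherwise. Its right endpoint is $\sup_xy_x$ if $\infty\in S$, and is $\infty$
otherwise.

We use the following observation. An interior point of $\cK(J)$ equals
$[g]_\cA$ for a positive exponential sum $g$ whose exponents lie in $J$ and
\emph{include each finite endpoint of $J$}. To see this, subtract a small
positive multiple of $[e_y]_\cA$ for each finite endpoint $y$, and represent
the remainder.

Every point of $\cR_S$ is realized on a finite alphabet. If $y_x$ takes finitely
many values, we merge letters with equal values. Otherwise, consider
$v:=\sum_xQ(x)[e_{y_x}]_\cA$. This series converges absolutely because
$d_S(P,Q)$ is finite. If $\ell\neq0$ and $c_\ell\geq0$ on $J_0$, then
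$\ell(v)>0$, since $c_\ell$ has finitely many zeros. By (F2), $v$ is interior to
$\cK(J_0)$, and the observation gives a finite pair with the same vector $d_S$.
From now on, all alphabets are finite.

\medskip\noindent
\emph{Sufficiency.}
The case $P=Q$ is trivial, and product measures settle the case $t\in\N$. Since
$\tau$ is an integer, it remains to consider $P\neq Q$ and $t>\tau$. Then $f$
has at least two distinct exponents. By Lemma~\ref{lem:powers} and
\eqref{eq:tau}, $[f^t]_\cA$ is interior to $\cK(tJ_0)$. Choose $g$ as in the
observation, with $[g]_\cA=[f^t]_\cA$. Then $g(0)=g(1)=1$, so $g$ defines a pair
$(P',Q')$. We also have $(f^t)'=tf'$ at $0$ and $1$. Hence
\eqref{eq:dictionary} gives $d_S(P',Q')=t\,d_S(P,Q)$.

\medskip\noindent
\emph{Interior points and the alphabet size.}
Let $\sigma=0$, $P\neq Q$, and $t>\tau$. Consider the section of $\cK(\R)$ on
which the values at $0$ and $1$ equal one. By \eqref{eq:dictionary}, $\cR_S$ is
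its image under coordinatewise homeomorphisms. Since $[f^t]_\cA$ is interior to
$\cK(\R)$, the vector $t\,d_S(P,Q)$ is interior to $\cR_S$.

Suppose that $g$ has $k\leq\tau+1$ distinct exponents, and let $q$ be the monic
polynomial of degree $k$ with these roots. By Lemma~\ref{lem:local},
\[
 q(\partial)^2(f^t-g)=q(\partial)^2f^t>0 .
\]
By (F1), $f^t-g$ has at most $2k\leq m+1=N-1$ real zeros. Thus
$[g]_\cA\neq[f^t]_\cA$, and at least $\tau+2$ letters are needed.

Conversely, $[f^t]_\cA$ lies in the interior of a simplex with vertices in
$\cK(\R)$. It is therefore interior to $\cK([-L,L])$ for some $L$. By (F1), the
coordinates of $y\mapsto[e_y]_\cA$ form a Chebyshev system. For a Chebyshev
system of $N$ continuous functions on a compact interval, each interior point of
the moment cone has a representing measure with at most $\lceil N/2\rceil$
atoms, namely its lower principal
representation~\cite[Chapter~II]{KarlinStudden1966}. Since
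$\lceil N/2\rceil=\tau+2$, Item~2 follows.

\medskip\noindent
\emph{Necessity.}
Let $t\notin\N$ and $t<\tau$, and set $n:=\lfloor t\rfloor$. Then
$n+1\leq\tau$, so \eqref{eq:tau} gives $2n+4-\sigma\leq N-1$. Interchanging $P$
and $Q$ replaces $\alpha$ by $1-\alpha$. If $\sigma=1$, we may therefore assume
that $-\infty\in S$. Define an interval $J$ and a polynomial $p$ by
\[
\begin{array}{c|c|c}
 \sigma & J & p(y)\\ \hline
 &&\\[-10pt]
 0 & \R & \prod_{i=0}^{n+1}(y-i)^2\\[4pt]
 1 & [0,\infty) & y\prod_{i=1}^{n+1}(y-i)^2\\[4pt]
 2 & [0,t] & y\,(t-y)\prod_{i=1}^{n}(y-i)^2
\end{array}
\]
In each case, $p\geq0$ on $J$ and $\deg p=2n+4-\sigma$. Choose a submultiset of
$\cA$ of size $\deg p+1$. There is a functional $\ell\neq0$, depending only on
this submultiset, such that $c_\ell$ vanishes at the roots of $p$ with their
multiplicities. By (F1), $c_\ell$ has no further real zeros. After a change of
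sign if necessary, $c_\ell/p>0$ on $\R$.

For small $\varepsilon>0$, the binomial series gives
\[
 \ell\bigl((1+\varepsilon e_1)^t\bigr)
 =\sum_{j=0}^\infty\binom tj\,c_\ell(j)\,\varepsilon^j .
\]
If $\sigma\leq1$, the first nonzero term has $j=n+2$, where $\binom tj<0$ and
$c_\ell(j)>0$. If $\sigma=2$, it has $j=n+1$, where $\binom tj>0$ and
$c_\ell(j)<0$. We may thus fix $\varepsilon>0$ for which the sum is negative.
Let
\[
 P:=\frac{(1,\ \varepsilon e)}{1+\varepsilon e},\qquad
 Q:=\frac{(1,\ \varepsilon)}{1+\varepsilon},\qquad
 A:=\log\frac{1+\varepsilon}{1+\varepsilon e}.
\]
This pair has $f=(1+\varepsilon)^{-1}e_A\,(1+\varepsilon e_1)$, with exponents
$A$ and $A+1$. By the Leibniz rule, $\Lambda(G):=\ell(e_{-tA}\,G)$ is a linear
function of $[G]_\cA$. Our choice of $\varepsilon$ gives $\Lambda(f^t)<0$.

Suppose that $d_S(P_i,Q_i)\to t\,d_S(P,Q)$ for a sequence of pairs with
exponential sums $g_i=\sum_zQ_i(z)\,e_{y_{i,z}}$. By \eqref{eq:dictionary},
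$[g_i]_\cA\to[f^t]_\cA$, and the largest distance from a point $y_{i,z}-tA$ to
$J$ tends to zero. Since $c_\ell$ is continuous and nonnegative on $J$,
\[
 \Lambda(f^t)=\lim_{i\to\infty}\sum_zQ_i(z)\,c_\ell(y_{i,z}-tA)\geq0 .
\]
This contradiction proves Item~1, and with it the necessity of the condition
on $t$.
\end{proof}

\begin{remark}[Moments of arbitrary real orders]
\label{rem:moments}
The points $0$ and $1$ serve only for normalization. Let $a_1,\ldots,a_N$ be
distinct real numbers, with $N\geq3$. Consider the cone of vectors
$\bigl(\int x^{a_i}\,\mathrm d\mu(x)\bigr)_{i=1}^N$, where $\mu$ is a finitely
supported positive measure on $(0,\infty)$. By Lemma~\ref{lem:powers} and the
case $\sigma=0$ of the last step, the entrywise power $t>0$ preserves this cone
if and only if $t\in\N$ or $t\geq\lfloor(N-3)/2\rfloor$. For the orders
$0,1,\ldots,2k-2$, this is the FitzGerald--Horn exponent $k-2$.
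\end{remark}

\section{Fractional tensorization for any number of distributions}
\label{sec:several}

Does a finite threshold remain when more than two hypotheses are compared?
Let $P_1,\ldots,P_K$ have a common support on a finite or countably infinite
alphabet. We consider the quantities
\begin{equation}
\label{eq:multi}
 \log\sum_x\prod_{j=1}^KP_j(x)^{\alpha_j}
 \quad\Bigl(\alpha\in\R^K,\ \sum_j\alpha_j=1\Bigr)
 \qquad\text{and}\qquad D(P_i\|P_j).
\end{equation}
Up to constant factors, those of the first kind are the multivariate R\'enyi
divergences~\cite{FFHT2024}. They include all pairwise R\'enyi divergences of
finite order other than one.

\begin{theorem}
\label{thm:several}
Fix $m\geq1$ quantities of the form \eqref{eq:multi} that are finite for
$P_1,\ldots,P_K$, where $K\geq2$, and let $N:=m+K$. For every real
\[
 t\geq(N-1)\Bigl\lfloor\frac{N-1}{2}\Bigr\rfloor,
\]
there are probability mass functions $P_1',\ldots,P_K'$, with full support on at
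most $N$ letters, for which each of the $m$ quantities is exactly $t$ times its
original value. If the original alphabet has $r$ letters, then
$t\geq(r-1)\lfloor(N-1)/2\rfloor$ also suffices.
\end{theorem}

We deduce the theorem from a statement about multivariate moment problems. A
positive exponential sum on $\R^d$ is a function
$f(a)=\sum_{x=1}^rw_x\,e^{\langle a,y_x\rangle}$ with $r\geq1$, $w_x>0$, and
$y_x\in\R^d$.

Fix $N$ linear functionals on $C^\infty(\R^d)$, each a finite linear combination
of values and partial derivatives at points. Assume that their common kernel $I$
is a proper ideal, and write $G\equiv H$ if $G-H\in I$. Let $\nu$ be an integer
such that every element of the algebra $C^\infty(\R^d)/I$ has a minimal
polynomial of degree at most $\nu$. This algebra has dimension at most $N$, so
$\nu=N$ is always allowed.

\begin{proposition}
\label{prop:general}
Let $f$ be a positive exponential sum with $r$ terms, whose exponents lie in a
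convex set $C\subseteq\R^d$. For every real
\[
 t\geq\bigl(\min\{r,N\}-1\bigr)\Bigl\lfloor\frac{\nu-1}{2}\Bigr\rfloor,
\]
there is a positive exponential sum $g\equiv f^t$ with at most $N$ terms and
with exponents in $tC$.
\end{proposition}

We first give two further consequences of the proposition. Here and below, we
use the following standard fact; see, e.g.,~\cite{BayerTeichmann2006}.
\begin{itemize}
\item[(F3)] The mean of an integrable random vector in $\R^N$ is a convex
combination of finitely many of its values. In particular, it belongs to every
convex set containing these values, whether or not that set is closed.
\end{itemize}

\begin{corollary}[Multinomial models with a real number of trials]
\label{cor:multinomial}
Let $P_1,\ldots,P_N$ have full support on $r$ letters, and let
$t\geq(\min\{r,N\}-1)\lfloor(N-1)/2\rfloor$. There are finitely many vectors
$y\in[0,\infty)^r$ with $\sum_xy_x=t$, and weights $w_y>0$ not depending on $i$,
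such that
\[
 y\longmapsto w_y\prod_{x=1}^rP_i(x)^{y_x}
\]
is a probability mass function for every $i\in\{1,\ldots,N\}$.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:general} to $f(a)=\sum_xe^{a_x}$ on $\R^r$, with $C$
the probability simplex. The functionals are the evaluations at the $N$ points
$(\log P_i(x))_x$, at each of which $f=1$.
\end{proof}

\begin{corollary}[Cumulants]
\label{cor:cumulants}
Let $X$ be a random vector in $\R^d$ with finite moments up to order $k$. For
every $t\geq\bigl(\binom{d+k}{d}-1\bigr)\lfloor k/2\rfloor$, there is a finitely
supported random vector whose joint cumulants of orders at most $k$ are $t$
times those of $X$.
\end{corollary}

\begin{proof}
By (F3), we may assume that $X$ is finitely supported. Apply
Proposition~\ref{prop:general} to $f(a)=\mathbb E\,e^{\langle a,X\rangle}$, using
the $\binom{d+k}{d}$ partial derivatives of order at most $k$ at the origin.
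Since $(G-G(0))^{k+1}\in I$ for every $G$, we may take $\nu=k+1$.
\end{proof}

The proof of the proposition removes one term of $f$ at a time. It relies on the
following substitute for the binomial theorem, which has a real exponent and
positive coefficients.

\begin{lemma}
\label{lem:binomial}
Let $u,v\in C^\infty(\R^d)$ be positive, and let
$\theta>\lfloor(\nu-1)/2\rfloor$. There are finitely many $\gamma_l>0$ and
$\eta_l\in[0,\theta]$ such that
\[
 (u+v)^\theta\equiv\sum_l\gamma_l\,u^{\eta_l}\,v^{\theta-\eta_l}.
\]
\end{lemma}

\begin{proof}
Let $\zeta:=\log(u/v)$, and let $\mu$ be its minimal polynomial modulo $I$.
Suppose that the functionals involve the points $a_1,\ldots,a_p$ and derivatives
of order less than $M$. Then $\prod_i(\zeta-\zeta(a_i))^M\in I$, so all roots of
$\mu$ are real. Let $\cA$ be the multiset of these roots. Its size is at most
$\nu$.

Apply Lemma~\ref{lem:powers} to the function $1+e^z$ and the power $\theta$,
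with $J=[0,\theta]$ and $\sigma=2$. It gives $\gamma_l>0$ and
$\eta_l\in[0,\theta]$ such that
\[
 (1+e^z)^\theta-\sum_l\gamma_l\,e^{\eta_lz}=\mu(z)\,\psi(z),\qquad z\in\R,
\]
for a smooth function $\psi$. Substitute $z=\zeta$ and multiply by $v^\theta$.
The right-hand side then belongs to $I$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
If $f$ and $\tilde f$ are positive and smooth, then $f^t-\tilde f^t$ is a smooth
multiple of $f-\tilde f$. Hence $f\equiv\tilde f$ implies
$f^t\equiv\tilde f^t$. By Carath\'eodory's theorem for cones, every positive
exponential sum is congruent to one that uses at most $N$ of its exponents. We
may therefore assume that $r\leq N$, and disregard the number of terms of $g$.

Set $s:=\lfloor(\nu-1)/2\rfloor$. For $t\geq0$, let $\mathcal E_t$ be the set of
smooth functions congruent to a positive exponential sum with exponents in $tC$.
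Each $\mathcal E_t$ is closed under sums and positive scalar multiples. Since
$I$ is an ideal and $C$ is convex,
\begin{equation}
\label{eq:product}
 \mathcal E_t\cdot\mathcal E_{t'}\subseteq\mathcal E_{t+t'},\qquad t,t'\geq0 .
\end{equation}
We prove by induction on $r$ that $f^t\in\mathcal E_t$ for all $t\geq(r-1)s$.
This is clear for $r=1$. By \eqref{eq:product}, it also holds whenever $t$ is a
nonnegative integer.

Let $r\geq2$, and let $t>(r-1)s$ be a noninteger. Write $f=u+v$, where $v$ is a
single term and $u$ has $r-1$ terms. Set
\[
 b:=(r-2)s,\qquad \theta:=t-b>s .
\]
For each $\lambda\in(0,1]$, Lemma~\ref{lem:binomial} gives
\[
 u^b\,(v+\lambda u)^\theta\equiv
 \sum_l\gamma_l\,\lambda^{\eta_l}\,u^{b+\eta_l}\,v^{\theta-\eta_l},
\]
where $\gamma_l>0$ and $\eta_l\in[0,\theta]$ may depend on $\lambda$. Since
$b+\eta_l\geq(r-2)s$, the induction hypothesis gives
$u^{b+\eta_l}\in\mathcal E_{b+\eta_l}$. Also,
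$v^{\theta-\eta_l}\in\mathcal E_{\theta-\eta_l}$. Hence
\begin{equation}
\label{eq:remainder}
 u^b\,(v+\lambda u)^\theta\in\mathcal E_t,\qquad 0<\lambda\leq1 .
\end{equation}
If $b=0$, the case $\lambda=1$ is the assertion. If $b\geq1$, Taylor's formula
for $\lambda\mapsto(v+\lambda u)^t$ gives
\begin{equation}
\label{eq:taylor}
 f^t=\sum_{j=0}^{b-1}\binom tj\,u^j\,v^{t-j}
 +\binom tb\int_0^1 b\,(1-\lambda)^{b-1}\,u^b\,(v+\lambda u)^\theta
 \,\mathrm d\lambda .
\end{equation}
All the binomial coefficients in \eqref{eq:taylor} are positive because $t>b$.
The terms of the finite sum belong to $\mathcal E_t$ by \eqref{eq:product}. The
integral is an average of the functions in \eqref{eq:remainder}, and the $N$
functionals commute with it. By (F3), applied to their values, the integral also
belongs to $\mathcal E_t$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:several}]
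Let $\mathbf u_1,\ldots,\mathbf u_K$ be the standard basis of $\R^K$. We use $N$
functionals on $C^\infty(\R^K)$. The first $K$ are the values $G(\mathbf u_j)$.
For each chosen quantity in \eqref{eq:multi}, we add $G(\alpha)$ or
$(\partial_i-\partial_j)G(\mathbf u_i)$, according to its kind. By the Leibniz
rule, their common kernel is a proper ideal.

Let $y_x:=(\log P_j(x))_{j=1}^K$. Apply the functionals to
$e^{\langle a,y_x\rangle}$ and sum over $x$. The resulting series converge
absolutely. Their sums are, respectively,
\[
 1,\qquad \sum_x\prod_jP_j(x)^{\alpha_j},\qquad D(P_i\|P_j).
\]
These series can be written as expectations under $P_1$. By (F3), there is a
positive exponential sum $f$ on which the functionals take the same values. If
the alphabet has $r$ letters, then $f$ has at most $r$ terms.

Proposition~\ref{prop:general}, with $\nu=N$, gives
$g(a)=\sum_zw_z\,e^{\langle a,y'_z\rangle}$ with $g\equiv f^t$ and at most $N$
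terms. Set $P'_j(z):=w_z\,e^{y'_{z,j}}$. These are probability mass functions,
since $g(\mathbf u_j)=f(\mathbf u_j)^t=1$. For the chosen quantities,
\begin{align*}
 \sum_z\prod_jP'_j(z)^{\alpha_j}&=g(\alpha)=f(\alpha)^t,\\
 D(P'_i\|P'_j)&=(\partial_i-\partial_j)g(\mathbf u_i)
 =t\,(\partial_i-\partial_j)f(\mathbf u_i)=t\,D(P_i\|P_j),
\end{align*}
where the first line uses $\sum_j\alpha_j=1$.
\end{proof}

\begin{remark}
The counterexamples in Theorem~\ref{thm:pairs} are binary. Thus, for fixed $K$
and a fixed alphabet size $r\geq2$, the linear growth in $m$ of the second bound
in Theorem~\ref{thm:several} is of the correct order. For unrestricted
alphabets, we do not know whether the quadratic bound can be replaced by one
that is linear in $m+K$.
\end{remark}

\section{The exact threshold for Bhattacharyya coefficients}
\label{sec:bhatt}

The \emph{Bhattacharyya matrix} of $P_1,\ldots,P_K$ has entries
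$\sum_x\sqrt{P_i(x)P_j(x)}$. In this section, the supports are arbitrary.

A matrix is \emph{completely positive} if it is a finite sum of matrices
$vv^{\mathsf T}$ with entrywise nonnegative vectors $v$. Such matrices form a
closed convex cone, which is also closed under the entrywise
product~$\circ$~\cite{BermanShaked2003}. Taking
$v_x=\bigl(\sqrt{P_i(x)}\bigr)_{i=1}^K$ shows that the Bhattacharyya matrices
are exactly the completely positive matrices with unit diagonal. We write
$M^{\circ t}$ for the entrywise power of $M$.

\begin{theorem}
\label{thm:bhatt}
For $K\geq2$ and $t>0$, the following statements are equivalent.
\begin{enumerate}
\item $M^{\circ t}$ is a Bhattacharyya matrix for every $K\times K$
Bhattacharyya matrix $M$.
\item $M^{\circ t}$ is completely positive for every $K\times K$ completely
positive matrix $M$.
\item $t\in\N$ or $t\geq K-2$.
\end{enumerate}
\end{theorem}

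The integral identity and the counterexample in the proof are those of
FitzGerald and Horn~\cite{FitzGeraldHorn1977}. Their induction uses a Schur
complement, which need not be completely positive. We replace it by a
decomposition obtained from plane rotations, a familiar operation on completely
positive factorizations.

\begin{proof}
We first show that Item~3 implies Item~2, by induction on $K$. Integer powers
are entrywise products, so we may assume that $t>K-2$. A symmetric nonnegative
matrix of order two is completely positive if and only if
$M_{12}^2\leq M_{11}M_{22}$, and every positive power preserves this condition.

Let $K\geq3$, and write $M=\sum_xv_xv_x^{\mathsf T}$ with nonnegative vectors.
Suppose that two of them, $u$ and $v$, have only positive entries. Choose
$\phi\in(0,\frac\pi2)$ with $\tan\phi=\min_iv_i/u_i$, and replace them by
\[
 u\cos\phi+v\sin\phi\qquad\text{and}\qquad v\cos\phi-u\sin\phi .
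\]
This leaves $uu^{\mathsf T}+vv^{\mathsf T}$ unchanged. Both new vectors are
nonnegative, and the second has a zero entry. After finitely many such steps,
\[
 M=vv^{\mathsf T}+E,\qquad E=\sum_xu_xu_x^{\mathsf T},
\]
where all vectors are nonnegative, $v$ may be zero, and each $u_x$ has a zero
entry. Since $t>1$, the fundamental theorem of calculus gives
\[
 M^{\circ t}=(vv^{\mathsf T})^{\circ t}
 +t\sum_x\int_0^1(u_xu_x^{\mathsf T})\circ
 (vv^{\mathsf T}+\lambda E)^{\circ(t-1)}\,\mathrm d\lambda .
\]
The first term is completely positive. If the $i$th entry of $u_x$ is zero, then
the corresponding integrand vanishes in row and column $i$. Deleting this row
and column from $vv^{\mathsf T}+\lambda E$ leaves a completely positive matrix
of order $K-1$. Its entrywise power $t-1>K-3$ is completely positive by the
induction hypothesis. Thus each integrand is completely positive, and so is
$M^{\circ t}$.

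Item~2 implies Item~1 because entrywise powers preserve a unit diagonal.

Finally, let $t\notin\N$ and $t<K-2$, and set $n:=\lfloor t\rfloor$, so that
$n+2\leq K-1$. Since Vandermonde matrices are invertible, there is a vector
$c\in\R^K$ with $\sum_ic_i\,i^k=0$ for $0\leq k\leq n+1$ and
$\sum_ic_i\,i^{n+2}=1$. The matrix $M_{ij}:=1+\varepsilon ij$ is completely
positive. For small $\varepsilon>0$,
\[
 c^{\mathsf T}M^{\circ t}c=\binom{t}{n+2}\varepsilon^{n+2}
 +O(\varepsilon^{n+3})<0 .
\]
Dividing $M_{ij}$ by $\sqrt{M_{ii}M_{jj}}$ gives a Bhattacharyya matrix whose
entrywise power $t$ is not positive semidefinite. Hence Item~1 implies Item~3.
\end{proof}

\end{document}
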